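# GMFlow Rollouts: Sharp Oscillation Bounds via Parametric Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A π-Flow student predicts a mixture of $K$ Gaussians in $\mathbb R^C$ and then integrates the probability flow ODE of that mixture. We ask how many times the resulting rollout can swing back and forth over a fixed distance while staying in a fixed ball. For fixed $C$, the answer is $\Theta(K^{\lceil C/2\rceil})$. More precisely, it is $(\Theta(K/C))^{\lceil C/2\rceil}$ when $K\ge3\lceil C/2\rceil$, and $2^{\Theta(K)}$ in higher dimensions. The upper bound holds for all means, weights and common variances. The lower bound comes from a simulation theorem: a single rollout of a mixture of $O(n)$ Gaussians in dimension $O(n)$ can trace the output of any $n$-neuron ReLU network of time, to any accuracy. We also determine the cost in robustness. In every dimension $C\ge2$, the least log-Jacobian of a rollout with $N$ swings in the second half of its segment is $\Theta(N^3)$, however many components are available.

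## 1 Introduction

Policy-based flow models (π-Flow; Chen et al., 2025b) replace most network evaluations by the integration of a cheap closed-form velocity field. Their main example is the GMFlow policy (Chen et al., 2025a), which moves each $C$-dimensional chunk of the data according to a mixture of $K$ Gaussians. The mixture is chosen after the initial state is known, and it has to produce only one trajectory. Its capacity therefore depends on the most complicated trajectory that a mixture can have, however atypical that trajectory is under the mixture itself.

Chen et al. (2025b, Theorem 1) show that $N\cdot C$ components can match prescribed velocities at $N$ prescribed states. On this basis, their Appendix C.1 suggests that a larger $C$ reduces expressiveness. It also suggests that expressiveness competes with robustness. However, an interpolation theorem does not describe the curve obtained by actually integrating the policy.

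We study that curve through a simple question: *how many times can the rollout of a $K$-component policy go back and forth?* One might expect each component to redirect the rollout a bounded number of times. This gives the right order for $C\le2$ and fails for every $C\ge3$. A rollout can follow the optimum of a parametric linear program whose constraints are the components, and it can reuse each component many times. The channel size then plays the role that depth plays in a ReLU network.

Our contributions are as follows:

- We show that a policy with $W$ components and $2d-1$ channels can follow any piecewise-linear circuit of size $W$ and depth $d$ (Theorem 1).
- We determine the maximum number of swings for all $K\ge3$ and all $C$, up to a factor exponential in $\min(K,C)$. For fixed $C$ this is the exact order (Theorem 2).
- We prove a dimension-free cubic lower bound on the log-Jacobian of an oscillating rollout, and show that its order is attained (Theorem 3).

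## 2 Preliminaries

**The GMFlow policy.** Let $\alpha_t=1-t$ and $\sigma_t=t$. The probability flow ODE is $\dot x_t=(x_t-m)/t$, where $m$ is the posterior mean of $x_0$. We measure time by the signal-to-noise ratio and rescale the state by a positive scalar:
$$\zeta=\alpha_t^2/\sigma_t^2,\qquad \nu=\alpha_tx_t/\sigma_t^2 .$$
A segment $0<t_{\rm dst}<t_{\rm src}<1$ becomes an interval $I=[\zeta_0,\zeta_1]\subset(0,\infty)$ of length $\Delta$. A prime denotes $d/d\zeta$.

A *policy* consists of an initial state $\nu_0\in\mathbb R^C$ and a mixture $q=\sum_{k=1}^KA_k\mathcal N(\mu_k,s^2\mathrm{Id})$ for $x_0$, with $A_k>0$ and $s\ge0$. Its posterior at $(\nu,\zeta)$ is the exponential tilt of $q$ with log-partition function
$$F(\nu,\zeta)=\log\int\exp\Big((\nu-\nu_0)\cdot x-\tfrac12(\zeta-\zeta_0)|x|^2\Big)\,q(dx)\tag{1}$$
(Chen et al., 2025b, Appendix F). The function $F$ is smooth and jointly convex, and $m=\nabla F$, where $\nabla$ acts on $\nu$.

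For $y=x_t/\alpha_t=\nu/\zeta$, the ODE reads $y'=(m-y)/(2\zeta)$. Hence the *rollout* is the solution of
$$\nu'=\tfrac12\big(\nu/\zeta+\nabla F(\nu,\zeta)\big),\qquad \nu(\zeta_0)=\nu_0 .\tag{2}$$
The right-hand side grows at most linearly in $\nu$, so solutions exist on all of $I$.

**Finite datasets.** A dataset with points $\mu_k$ and unnormalized weights $p_k>0$ has the potential
$$F^\circ(\nu,\zeta)=\log\sum_kp_k\exp\big(\mu_k\cdot\nu-\tfrac12\zeta|\mu_k|^2\big).\tag{3}$$
For any $\nu_0$, this differs by a constant from (1) with $s=0$ and $A_k\propto p_k\exp(\mu_k\cdot\nu_0-\zeta_0|\mu_k|^2/2)$. So every exact denoising trajectory of a $K$-point dataset is a $K$-component rollout.

**Swings.** Fix $I$ and two lengths $0<b<B$. A rollout is *bounded* if $|\nu|\le B$ on $I$. It makes *$N$ swings* if there are a unit vector $u$ and times $\tau_0<\dots<\tau_N$ such that
$$(-1)^j\,u\cdot\big(\nu(\tau_j)-\nu(\tau_{j-1})\big)\ge b\qquad(j=1,\dots,N).$$
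Let $T(K,C)$ be the supremum of $N$ over bounded rollouts of $K$-component policies in $\mathbb R^C$. The means and weights are unrestricted, so even the finiteness of $T(K,C)$ needs proof.

## 3 Expressiveness of GMFlow Rollouts

### 3.1 Rollouts Simulate Circuits

A *circuit of depth $d$* computes
$$w_i=U_i^+(\zeta,w_1,\dots,w_{i-1})-U_i^-(\zeta,w_1,\dots,w_{i-1}),\qquad i=1,\dots,d,$$
where each $U_i^\pm$ is a maximum of finitely many affine functions. Its *size* $W$ is the total number of these affine functions. Write $w^*(\zeta)$ for the computed values. A nonempty set $O\subset\{1,\dots,d\}$ of outputs defines the curve $\gamma(\zeta)=\sum_{i\in O}w_i^*(\zeta)\mathbf e_i$.

**Theorem 1 (One component per affine piece suffices to follow a circuit).** Let $\gamma$ be the output curve of a circuit of depth $d$ and size $W$. Let $C\ge2d-1$ and $\delta>0$. There is a policy in $\mathbb R^C$ with $K=W$ and $\nu_0=\gamma(\zeta_0)$ whose rollout satisfies $\sup_I|\nu-\gamma|\le\delta$. One may take $s=0$ or any sufficiently small $s>0$. The same statement holds at the grid points for Euler integration on any prescribed grid of substeps.

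The proof is in §A. Neither $K$ nor $C$ depends on $\delta$, and the channels used for intermediate computation stay within $\delta$ of zero.

A ReLU neuron has size 3 and an affine output has size 2. Thus any scalar ReLU network of $\zeta$ with $n$ neurons can be followed with
$$K=3n+2,\qquad C=2n+1 .$$

**Idea of the proof.** Run toward noise, (2) is gradient descent on a convex function. If that function is steep, the solution stays close to its minimizer, and we arrange for the minimizer to compute the circuit.

The obstacle is that the coefficient of $\zeta$ in (3) is forced to equal $-|\mu_k|^2/2$. We remove it by giving every mean a very large part in $d-1$ auxiliary channels. A negligible relative change in the length of this part sets the coefficient freely. The same channels also turn the single maximum approximated by (3) into a sum of $d$ maxima. Using them for both purposes gives the optimal exponent below.

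### 3.2 The Number of Swings

**Theorem 2 (The exponent is half the channel size).** Let $h=\lceil C/2\rceil$. There is a constant $c$, depending only on $I$, $b$ and $B$, such that
$$\Big(\frac K{2h}\Big)^{h}\le T(K,C)\le\Big(\frac{cK}{h}\Big)^{h}\qquad\text{if }K\ge3h,$$
$$2^{\lfloor K/3\rfloor}\le T(K,C)\le c^K\qquad\text{if }3\le K\le3h .$$
In particular, $T(K,C)=\Theta(K^{\lceil C/2\rceil})$ for each fixed $C$.

The proof is in §B, which also transfers the statement from $\nu$ to $x_t$.

**Effect of the factorization.** Producing $N$ swings takes $\Theta(N)$ components with element-wise factorization ($C=1$). It takes $\Theta(N^{1/2})$ components with $C=4$, $\Theta(N^{1/8})$ with $C=16$, and $\Theta(\log N)$ if $C$ is unrestricted. For example, the construction gives $3^8=6561$ swings with $K=32$ and $C=16$. By this measure, a larger channel size increases expressiveness.

**Idea of the upper bound.** The function $F$ is within $\log K$ of an explicit piecewise-quadratic function of $\nu$. We cover the ball with small cubes and minimize this function over each facet of each cube. McMullen's upper bound theorem limits how often the minimizers change their formula and how often the minimum values change their order. Between such changes, a rollout run toward noise cannot escape from the lowest cube that it visits.

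## 4 The Cost in Robustness

Freeze the policy and perturb the state at time $\zeta_0$. By Liouville's formula, the Jacobian of the flow of (2) over $I$ has determinant $(\zeta_1/\zeta_0)^{C/2}e^{\Lambda}$, where
$$\Lambda=\frac12\int_I\operatorname{tr}\nabla^2F(\nu(\zeta),\zeta)\,d\zeta\ \ge0 .$$
The DX policy of Chen et al. (2025b), whose denoiser ignores the state, has determinant $(\zeta_1/\zeta_0)^{C/2}$. So $e^\Lambda$ is the volume expansion relative to DX, in either $\nu$ or $x_t$ coordinates. We call $\Lambda$ the *log-Jacobian*.

**Theorem 3 ($N$ swings cost a log-Jacobian of order $N^3$).** If a bounded rollout makes $N$ swings in the second half of $I$, then
$$\Lambda\ \ge\ \frac{b^2}{\Delta}\Big\lfloor\frac N2\Big\rfloor^3-c_IB^2,$$
where $c_I$ depends only on $I$. Conversely, for every $C\ge2$ and all large $N$, some bounded rollout makes $N$ swings in the second half of $I$ with $\Lambda\le c'N^3$, where $c'$ depends only on $I$, $b$ and $B$.

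The proof is in §C. The lower bound involves neither $K$ nor $C$, so additional components cannot reduce the order of the expansion. This is one precise form of the tension between expressiveness and robustness suggested by Chen et al. (2025b). It also shows that the extremal rollouts of Theorem 2 are necessarily very sensitive to errors in the state.

## 5 Related Work

The closest result is the interpolation theorem of Chen et al. (2025b). It concerns arbitrary velocity data at prescribed states. Theorem 2 concerns the most oscillatory curve that integration can produce, so the two statements are compatible. We know of no earlier bound on the oscillation of these rollouts in terms of $K$ and $C$ alone.

Other work on denoising trajectories mostly establishes regularity. Chen et al. (2024) describe the simple shapes of sampled trajectories. Gatmiry et al. (2026) obtain polynomial approximations on time windows governed by the radius of the data. Gao and Jiao (2026) give distribution-free regularity bounds that hold with high probability over the seed. Our bounds hold for every bounded rollout and do not involve the radius of the means. Gao et al. (2026) bound the amplification of mixture flows from above using the diameter of the means. Rao et al. (2026) and Milanfar (2026) connect the bending of a trajectory to the posterior covariance. Theorem 3 gives a global lower bound with the optimal exponent.

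Several ideas come from other fields. Composing sawtooth functions is the standard route to depth separation (Montúfar et al., 2014; Telgarsky, 2016). Linear programs with long paths go back to Klee and Minty (1972) and Murty (1980), and our exponent parallels the deformed products of Amenta and Ziegler (1999). Hempel et al. (2015) use difference-of-convex decompositions to write piecewise-affine maps as solutions of parametric programs. Allamigeon et al. (2018) use a tropical limit to show that the central path can have exponential curvature.

The trapping argument in §B.3 adapts the self-contraction of convex gradient flows (Manselli and Pucci, 1991; Daniilidis et al., 2010) to a time-dependent potential. Daniilidis and Drusvyatskiy (2017) prove finite length for bounded trajectories of tame sweeping processes, a related qualitative statement.

## 6 Conclusion

A bounded rollout of $K$ Gaussians in $C$ channels can swing $\Theta(K^{\lceil C/2\rceil})$ times for fixed $C$, and it reaches this order by using its channels as the stages of a circuit. The least log-Jacobian compatible with $N$ late swings has order $N^3$. These are worst-case statements about the policy class, and they do not assert that training finds such policies. We have not optimized the constant in Theorem 2, and we have not treated segments that touch $t=0$ or $t=1$.

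## References

- X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2018.
- N. Amenta, G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemp. Math.* 223, 1999.
- D. Chen et al. On the trajectory regularity of ODE-based diffusion sampling. arXiv:2405.11326, 2024.
- H. Chen, K. Zhang, H. Tan, Z. Xu, F. Luan, L. Guibas, G. Wetzstein, S. Bi. Gaussian mixture flow matching models. *ICML*, 2025a.
- H. Chen, K. Zhang, H. Tan, L. Guibas, G. Wetzstein, S. Bi. pi-Flow: Policy-based few-step generation via imitation distillation. arXiv:2510.14974, 2025b.
- A. Daniilidis, D. Drusvyatskiy. Sweeping by a tame process. *Ann. Inst. Fourier*, 2017. arXiv:1412.8581.
- A. Daniilidis, O. Ley, S. Sabourau. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. *J. Math. Pures Appl.*, 2010. arXiv:0809.0150.
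- W. Gao, M. Li, L. Shi, H. Zhou. A quantitative approximation framework for flow distillation in diffusion models. arXiv:2606.03820, 2026.
- Y. Gao, Y. Jiao. Distribution-free regularity bounds for diffusion models. arXiv:2612.37978, 2026.
- K. Gatmiry, S. Chen, A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.
- A. B. Hempel, P. J. Goulart, J. Lygeros. Inverse parametric optimization with an application to hybrid system control. *IEEE Trans. Automat. Control*, 2015.
- V. Klee, G. J. Minty. How good is the simplex algorithm? *Inequalities III*, 1972.
- P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 1991.
- P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 1970.
- P. Milanfar. A Lagrangian view of flow matching. arXiv:2609.00198, 2026.
- G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.
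- K. G. Murty. Computational complexity of parametric linear programming. *Math. Programming*, 1980.
- Z. Rao et al. The geometry of flow-matching uncertainty: A cost-free uncertainty proxy and its application in flow-based VLA failure detection. arXiv:2607.27933, 2026.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

## A Proof of Theorem 1

We write the circuit as the sharp minimizer of a maximum of $W$ affine functions, realize a multiple of that maximum by a dataset, and show that one trajectory follows the minimizer. It suffices to take $C=2d-1$, since further channels can be set to zero.

### A.1 A Sharp Minimizer

For arbitrary $w\in\mathbb R^d$, define the residuals $r_i=w_i-U_i^++U_i^-$. For $\varepsilon\in(0,1)$, put
$$f_i(w,\zeta)=\varepsilon^{i-1}\max\{w_i+2U_i^-,\,-w_i+2U_i^+\}=\varepsilon^{i-1}\big(|r_i|+U_i^++U_i^-\big).$$
For $d\ge2$, let $n_1,\dots,n_d\in\mathbb R^{d-1}$ be the unit vertices of a regular simplex centered at zero. For $\xi\in\mathbb R^{d-1}$, define
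$$\Psi(w,\xi,\zeta)=\max_{i\le d}\,(f_i+n_i\cdot\xi)=\max_{k\le W}\big(a_k\cdot w+n_{i(k)}\cdot\xi+\beta_k\zeta+c_k\big).\tag{4}$$
The second expression lists all the affine pieces, and $i(k)$ is the stage of piece $k$. For $d=1$, the terms in $\xi$ are absent.

**Lemma 1.** For small $\varepsilon$, there are a Lipschitz curve $\xi^*(\zeta)$ and $\kappa>0$ such that, for all $w$, $\xi$ and $\zeta\in I$,
$$\Psi(w,\xi,\zeta)-\Psi(w^*,\xi^*,\zeta)\ge\kappa\big(|w-w^*|+|\xi-\xi^*|\big).$$

*Proof.* The functions $U_i^\pm$ are Lipschitz. Induction on $j$ gives $|w_j-w_j^*|\le\lambda\sum_{i\le j}|r_i|$ for some $\lambda$ depending only on the circuit. After increasing $\lambda$, the values of $U_i^++U_i^-$ at $w$ and at $w^*$ also differ by at most $\lambda\sum_{j<i}|r_j|$.

Choose $\varepsilon$ with $\lambda\varepsilon/(1-\varepsilon)\le\frac12$. The average $\bar f=\frac1d\sum_if_i$ then satisfies
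$$\bar f(w)-\bar f(w^*)\ge\frac1{2d}\sum_j\varepsilon^{j-1}|r_j|\ge\kappa_1|w-w^*|$$
for some $\kappa_1>0$. This proves the case $d=1$.

For $d\ge2$, put $v_i=f_i(w)-\bar f(w)+n_i\cdot\xi$. These numbers sum to zero, so
$$\Psi=\bar f(w)+\max_iv_i\ge\bar f(w)+\|v\|_\infty/d .$$
The map $\xi\mapsto(n_i\cdot\xi)_i$ is an isomorphism onto the zero-sum vectors. Let $\xi^*$ be the unique solution of $v=0$ at $w=w^*$. It is Lipschitz in $\zeta$, and $\Psi(w^*,\xi^*,\zeta)=\bar f(w^*)$. Since the $f_i$ are Lipschitz, $|\xi-\xi^*|=O(\|v\|_\infty+|w-w^*|)$. Combining the three estimates proves the lemma. ∎

### A.2 Realization by a Dataset

Fix $\eta\in(0,1]$. Let $D$ be the diagonal matrix with entries $1$ on $O$ and $\eta$ elsewhere. For large $R$, write the state as $\nu=(Dw,\xi/R)$, and put $g=(Dw^*,\xi^*/R)$. Constants in this subsection may depend on $\eta$ but not on $R$.

For $d\ge2$, choose the dataset
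$$p_k=e^{Rc_k},\qquad \mu_k=\big(RD^{-1}a_k,\ \lambda_kn_{i(k)}\big),\qquad \lambda_k=\sqrt{R^4-R^2|D^{-1}a_k|^2-2R\beta_k}.$$
Then $\lambda_k=R^2+O(1)$ and $|\mu_k|^2=R^4-2R\beta_k$. Therefore
$$\log p_k+\mu_k\cdot\nu-\tfrac12\zeta|\mu_k|^2=R\big(a_k\cdot w+n_{i(k)}\cdot\xi+\beta_k\zeta+c_k\big)-\tfrac12\zeta R^4+O(|\xi|/R).$$

For $d=1$, we have $D=1$ and $a_k=\pm1$. Take the same weights and $\mu_k=a_k\sqrt{R^2-2R\beta_k}=Ra_k+O(1)$. The last display then holds with $R^2$ in place of $R^4$ and with error $O(|w|)$.

In both cases, $F^\circ=R\Psi+O(1+|w|+|\xi|)$ up to a function of $\zeta$ alone. The curves $w^*$ and $\xi^*$ are bounded, and $|\nu-g|\le|w-w^*|+|\xi-\xi^*|$. So Lemma 1 gives, for large $R$,
$$F^\circ(\nu,\zeta)-F^\circ(g(\zeta),\zeta)\ge\rho\,|\nu-g(\zeta)|-\chi\tag{5}$$
for all $\nu$ and $\zeta\in I$, with $\rho=\kappa R/2$ and $0\le\chi=O(1)$.

### A.3 Following the Minimizer

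**Lemma 2.** Let $g:I\to\mathbb R^C$ be Lipschitz, and let $\nu$ solve the ODE in (2) for $F^\circ$ with terminal value $\nu(\zeta_1)=g(\zeta_1)$. Suppose that (5) holds along this solution, with $\chi\ge0$, $\rho>0$, and $\rho\ge2(|g|/\zeta_0+2|g'|)$ almost everywhere. Then $|\nu-g|\le2\chi/\rho$ on $I$.

*Proof.* Put $e=\nu-g$. Convexity gives $\nabla F^\circ(\nu)\cdot e\ge\rho|e|-\chi$. Hence, almost everywhere,
$$(|e|^2)'=e\cdot\big((e+g)/\zeta+\nabla F^\circ(\nu)-2g'\big)\ge\tfrac\rho2|e|-\chi .$$
If $|e|$ exceeded $2\chi/\rho$ at some time, it would increase from then on. This contradicts $e(\zeta_1)=0$. ∎

In §A.2, both $g$ and $g'$ are bounded uniformly in $R$. So Lemma 2 gives a trajectory within $O(1/R)$ of $g$. Choosing first $\eta$ small and then $R$ large makes $\sup_I|\nu-\gamma|$ as small as we wish.

**The initial state.** Translate every data point by a vector $v$ and keep the weights $p_k$. The new posterior weights at $\nu+\zeta v$ equal the old ones at $\nu$, so the posterior mean increases by $v$. Thus $\nu(\zeta)+\zeta v$ is a trajectory of the translated dataset. The choice $v=(\gamma(\zeta_0)-\nu(\zeta_0))/\zeta_0$ gives the required initial state and multiplies the error bound by at most $1+\zeta_1/\zeta_0$.

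By §2, this trajectory is a rollout with $s=0$. Continuous dependence on parameters gives the statement for small $s>0$.

**Euler substeps.** An Euler step from $t$ to $\tilde t<t$ is $\tilde x=(\tilde t/t)x+(1-\tilde t/t)m$. On a fixed grid $(\tau_j)$ in $I$, it therefore has the form
$$\nu^{(j+1)}=\phi_j\nu^{(j)}+\psi_j\nabla F^\circ(\nu^{(j)},\tau_j),\qquad\phi_j,\psi_j>0 .$$
This map is the gradient of a strongly convex function, so it is a bijection. Solve backward from $g(\zeta_1)$ and put $e_j=\nu^{(j)}-g(\tau_j)$. By (5) and convexity,
$$\psi_j(\rho|e_j|-\chi)\le\big(\nu^{(j+1)}-\phi_j\nu^{(j)}\big)\cdot e_j\le\big|\nu^{(j+1)}-\phi_jg(\tau_j)\big|\,|e_j| .$$
Backward induction gives $e_j=O(1/R)$ for every $j$. Euler steps commute with the translation $(x_t,m)\mapsto(x_t+\alpha_tv,m+v)$ and are continuous in $s$, so the rest of the argument is unchanged. This completes the proof of Theorem 1.

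## B Proof of Theorem 2

### B.1 The Lower Bound

Let $Z_k(x)=\operatorname{dist}(kx,2\mathbb Z)$. This function maps $[0,1]$ onto itself with $k$ monotone legs. Since $Z_j$ is even and 2-periodic, $Z_j\circ Z_k=Z_{jk}$. Separating the convex corners from the concave ones writes $Z_k$ on $[0,1]$ as a difference of two maxima with $k+1$ affine pieces in total.

Let $H=(b+B)/2$. The curve $HZ_{k^d}((\zeta-\zeta_0)/\Delta)\,\mathbf e_d$ is thus the output of a circuit of depth $d$ and size $d(k+1)$. Apply Theorem 1 with $\delta=(B-b)/4$, duplicating components if needed. This gives
$$T(K,C)\ge k^d\qquad\text{whenever }d\le h\text{ and }d(k+1)\le K .$$
If $K\ge3h$, take $d=h$ and $k=\lfloor K/h\rfloor-1\ge K/(2h)$. If $3\le K\le3h$, take $d=\lfloor K/3\rfloor$ and $k=2$.

### B.2 Parametric Minimization on Facets

For the upper bound, call a time interval a *move* if the values of $\nu$ at its endpoints are at least $b$ apart. We prove the following stronger statement.

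**Proposition 1.** A bounded rollout has at most $c_1^C\binom{K+2C+1}{\lceil C/2\rceil}$ moves with disjoint interiors, where $c_1$ depends only on $I$, $b$ and $B$.

Put $\omega=1+s^2(\zeta-\zeta_0)$, and define
$$\ell_k=\mu_k\cdot(\nu-\nu_0)-\tfrac12(\zeta-\zeta_0)|\mu_k|^2+\omega\log A_k,\qquad E=\tfrac12s^2|\nu-\nu_0|^2+\max_k\ell_k .$$
Each $\ell_k$ is affine in $(\nu,\zeta)$. Evaluating the Gaussian integrals in (1) gives
$$F=-\tfrac C2\log\omega+\frac{s^2|\nu-\nu_0|^2}{2\omega}+\log\sum_ke^{\ell_k/\omega}.\tag{6}$$
Thus $F+\frac C2\log\omega-E/\omega$ lies in $[0,\log K]$. In particular,
$$E(z,\zeta)\le E(\nu,\zeta)\quad\Longrightarrow\quad F(z,\zeta)\le F(\nu,\zeta)+\log K .\tag{7}$$

We use the upper bound theorem (McMullen, 1970): among $p$-dimensional polytopes with $M$ facets, the dual of the cyclic polytope has the most faces in every dimension. That polytope is simple, and its number of vertices is
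$$\binom{M-\lceil p/2\rceil}{\lfloor p/2\rfloor}+\binom{M-\lfloor p/2\rfloor-1}{\lceil p/2\rceil-1}\le2\binom M{\lfloor p/2\rfloor}.$$
Each of its vertices lies in $2^p$ faces. Hence any $p$-polytope with at most $M$ facets has at most $2^{p+1}\binom M{\lfloor p/2\rfloor}$ nonempty faces. Put
$$P=2^{C+2}\binom{K+2C+1}{\lceil C/2\rceil}.$$

**Lemma 3.** Let $S$ be a facet of a cube in $\mathbb R^C$, and let $g_S(\zeta)=\min_{z\in S}E(z,\zeta)$. One can cut $I$ at no more than $2P$ points so that, on each resulting closed interval, the minimum is attained along an affine curve $z_S(\zeta)\in S$ and $g_S$ is a polynomial of degree at most two.

*Proof.* Use coordinates on the affine hull of $S$, which has dimension $C-1$. Choose $\theta_{\max}$ larger than every $\ell_k$ on $S\times I$. The polytope
$$\Pi=\{(z,\theta,\zeta):z\in S,\ \zeta\in I,\ \ell_k(z,\zeta)\le\theta\le\theta_{\max}\text{ for all }k\}$$
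has dimension $C+1$ and at most $K+2C+1$ facets. So it has at most $P$ nonempty faces. The value $g_S(\zeta)$ is the minimum of the convex quadratic $\Phi(z,\theta)=\frac12s^2|z-\nu_0|^2+\theta$ over the slice of $\Pi$ at $\zeta$.

For a face $\mathcal F$, consider the constraints that are tight on all of $\mathcal F$, and take the cone generated by the $(z,\theta)$-parts of their outer normals. Let $\mathcal M_{\mathcal F}$ be the set of points of $\mathcal F$ at which $-\nabla_{z,\theta}\Phi$ lies in this cone. Since the gradient is affine, $\mathcal M_{\mathcal F}$ is compact and convex.

By the Karush–Kuhn–Tucker conditions, every point of $\mathcal M_{\mathcal F}$ minimizes $\Phi$ on its slice. Conversely, every slice minimizer belongs to $\mathcal M_{\mathcal F}$ for the smallest face containing it. The projections of the nonempty sets $\mathcal M_{\mathcal F}$ to the $\zeta$-axis are therefore at most $P$ closed intervals that cover $I$.

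Cut $I$ at their endpoints. Each resulting interval lies in the projection of some $\mathcal M_{\mathcal F}$. Join two points of $\mathcal M_{\mathcal F}$ above its endpoints by a segment. This segment consists of minimizers, and $\Phi$ has degree at most two along it. ∎

### B.3 Trapping

Let $\delta=b/8$. Tile $\mathbb R^C$ with closed cubes of diameter $\delta$, and keep the $n$ cubes that meet the ball of radius $B$. The unit ball has volume at most $(2\pi e/C)^{C/2}$, so
$$n\le\big(5(B/\delta+1)\big)^C .$$
These cubes have $\sigma\le2Cn$ facets in total.

We cut $I$ into *windows* in three steps.

1. Make the cuts of Lemma 3 for every facet.
2. In each resulting interval, cut at the roots of every difference $g_S-g_{\tilde S}$ that does not vanish identically there.
3. Cut along a uniform grid, so that every window $J$ satisfies
$$|J|\big(\delta^{-1}\log K+B/\zeta_0\big)\le2\delta .\tag{8}$$

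The number of windows is at most
$$(2P\sigma+1)(\sigma^2+1)+O(\log 2K).\tag{9}$$
On each window, every $z_S$ is affine and the functions $g_S$ keep a fixed weak order.

**Lemma 4.** A window contains at most $n$ moves with disjoint interiors.

*Proof.* Let $J_1,\dots,J_M$ be such moves in a window $J$, listed from left to right. Let $H_i$ be the smallest interval containing $J_i,\dots,J_M$. Let $\mathcal Q_i$ be the set of cubes that meet $\nu(H_i)$. These sets are nonempty and nested, so it suffices to show that $\mathcal Q_i\ne\mathcal Q_{i+1}$ for $i<M$.

Suppose that $\mathcal Q_i=\mathcal Q_{i+1}$. Among the facets of cubes in $\mathcal Q_i$, choose $S$ with $g_S$ smallest throughout $J$. Write $z=z_S$ and $\rho(\zeta)=|\nu(\zeta)-z(\zeta)|$. A cube with facet $S$ is visited at some time $\zeta^*\in H_{i+1}$, so $\rho(\zeta^*)\le\delta$.

Consider any $\zeta\in H_i$ with $\rho(\zeta)>\delta$, and let $Q\in\mathcal Q_i$ contain $\nu=\nu(\zeta)$. Then $z\notin Q$. So the segment from $\nu$ to $z$ meets a facet $\tilde S$ of $Q$ at a point $(1-\lambda)\nu+\lambda z$ with $0\le\lambda<1$. At time $\zeta$, convexity gives
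$$E(z)=g_S\le g_{\tilde S}\le(1-\lambda)E(\nu)+\lambda E(z).$$
Hence $E(z)\le E(\nu)$. By (7) and the convexity of $F$,
$$\nabla F(\nu)\cdot(\nu-z)\ge F(\nu)-F(z)\ge-\log K .$$
Substituting into (2) shows that, wherever $\rho>\delta$ in $H_i$,
$$\rho'\ge-\frac{\log K}{2\delta}-\frac B{2\zeta_0}-|z'| .$$

The affine curve $z$ stays in $S$, so $|z'|\,|J|\le\delta$. For $\zeta\in H_i$ with $\zeta\le\zeta^*$, integrate the last inequality from $\zeta$ to the first time at or after $\zeta$ at which $\rho\le\delta$. Using (8), we obtain $\rho(\zeta)\le3\delta$.

This bound applies throughout $J_i$. Therefore $\nu(J_i)$ has diameter at most $7\delta<b$, which contradicts the definition of a move. ∎

### B.4 Counting

A move either lies in a window or has a cut point in its interior. So the number of moves with disjoint interiors is at most $n+1$ times (9). The quantities $n$ and $\sigma$ are at most exponential in $C$, and the binomial coefficient in $P$ is at least $K$. This proves Proposition 1.

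If $K\ge3h$, then $C\le2h$ and $K+2C+1\le3K$. Hence
$$T(K,C)\le c_1^{2h}\binom{3K}h\le\big(3ec_1^2K/h\big)^h .$$

For general $K$ and $C$, equation (6) shows that the rollout stays in the span of $\nu_0,\mu_1,\dots,\mu_K$. There it is the rollout of a policy in dimension at most $K+1$. Proposition 1 then gives $T(K,C)\le c_1^{K+1}2^{3K+3}$. This completes the proof of Theorem 2.

**Original coordinates.** Write $\nu=\vartheta x_t$, where $\vartheta=\alpha_t/\sigma_t^2$ is monotone with range $[\vartheta_-,\vartheta_+]$. Theorem 2 also holds with swings and boundedness measured in $x_t$, provided that $B/b>\vartheta_+/\vartheta_-$.

For the lower bound, choose $b\vartheta_+<H<B\vartheta_-$ in §B.1 and take $\delta$ small. For the upper bound, a swing of $x_t$ displaces $\nu$ by at least $\vartheta_-b$ minus $B$ times the change in $\vartheta$. So all but $2B\vartheta_+/(\vartheta_-b)$ swings displace $\nu$ by at least $\vartheta_-b/2$. Proposition 1 applies with this length and with radius $\vartheta_+B$.

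## C Proof of Theorem 3

We find an energy that decreases along every rollout, show that fast reversals consume it, and bound its value at the midpoint of $I$ by $\Lambda$.

### C.1 A Decreasing Energy

Let $V=\operatorname{tr}\nabla^2F$ be the total posterior variance, and let $M_2=|m|^2+V=-2\partial_\zeta F$. Recall that $y=\nu/\zeta$. The function
$$G(\nu,\zeta)=\tfrac12F(\nu,\zeta)+\frac{|\nu|^2}{4\zeta}$$
is jointly convex, and (2) is exactly $\nu'=\nabla G$. Along a rollout, define
$$\mathcal E=-\tfrac12|\nu'|^2-\partial_\zeta G=\tfrac18|y-m|^2+\tfrac14V\ \ge0 .$$

**Lemma 5.** The energy $\mathcal E$ is nonincreasing. For every interval $J=[\tau_-,\tau_+]\subset I$,
$$\int_J|\nu'-\nu'(\tau_+)|^2\,d\zeta\le2|J|\big(\mathcal E(\tau_-)-\mathcal E(\tau_+)\big).$$

*Proof.* By the chain rule, $-\mathcal E'$ is the joint Hessian of $G$, as a quadratic form, evaluated at $(\nu',1)$. It is therefore nonnegative.

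Put $v=\nu'(\tau_+)$. Along the rollout, the derivative of $G$ is $\frac12|\nu'|^2-\mathcal E$. At $\tau_+$ we have $\nabla G=v$ and $\partial_\zeta G=-\frac12|v|^2-\mathcal E(\tau_+)$. The tangent plane of $G$ at $(\nu(\tau_+),\tau_+)$ lies below $G$ at $(\nu(\tau_-),\tau_-)$, which gives
$$\int_J\big(\tfrac12|\nu'|^2-\mathcal E\big)\le\int_J\big(v\cdot\nu'-\tfrac12|v|^2-\mathcal E(\tau_+)\big).$$
Equivalently, $\frac12\int_J|\nu'-v|^2\le\int_J(\mathcal E-\mathcal E(\tau_+))$. Monotonicity of $\mathcal E$ finishes the proof. ∎

Suppose that $J$ consists of two consecutive swings along $u$. On one of them, the displacement along $u$ and the number $u\cdot v$ have a nonpositive product. Hence $\int_J|\nu'-v|\ge b$. By Cauchy–Schwarz and Lemma 5, $\mathcal E$ drops by at least $b^2/(2|J|^2)$ over $J$.

The second half of $I$ contains $M=\lfloor N/2\rfloor$ such intervals, with disjoint interiors and total length at most $\Delta/2$. Let $\bar\zeta$ be the midpoint of $I$. Convexity of $x\mapsto x^{-2}$ gives
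$$\mathcal E(\bar\zeta)\ge2b^2M^3/\Delta^2 .\tag{10}$$

### C.2 Bounding the Energy by the Log-Jacobian

Along the rollout,
$$\frac{dF}{d\zeta}=m\cdot\nu'-\tfrac12M_2=\tfrac12m\cdot y-\tfrac12V,\qquad\Big(\frac{|\nu|^2}{2\zeta}\Big)'=\tfrac12m\cdot y .$$
This is the usual change-of-variables identity for the flow. Since $F(\nu_0,\zeta_0)=0$, it implies
$$F(\nu(\bar\zeta),\bar\zeta)\ge-\Lambda-\frac{B^2}{2\zeta_0}.$$

Put $r=\Delta/2$, and evaluate the tangent plane of $F$ at $(\nu(\bar\zeta),\bar\zeta)$ at the point $(\nu_0,\zeta_0)$. With all quantities taken at $\bar\zeta$, we obtain
$$\tfrac r2M_2\le m\cdot(\nu-\nu_0)-F\le2B|m|+\Lambda+\frac{B^2}{2\zeta_0}.$$
Since $2B|m|\le rM_2/4+4B^2/r$, it follows that $M_2\le8\Lambda/\Delta+O_I(B^2)$. Therefore
$$\mathcal E(\bar\zeta)\le\tfrac14\big(M_2+|y|^2\big)\le2\Lambda/\Delta+O_I(B^2).$$
Together with (10), this proves the lower bound.

### C.3 The Cubic Order Is Attained

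It suffices to take $C=2$. Let $H=(b+B)/2$ and $g(\zeta)=HZ_{2N}((\zeta-\zeta_0)/\Delta)$. This curve has $N$ legs in the second half of $I$.

Write $g=U^+-U^-$ as in §B.1. There are $2N-1$ corners, and each changes the slope by $O(N)$. Hence
$$|w-g|+U^++U^-=\max_{k\le2N+1}(a_kw+\beta_k\zeta+c_k),\qquad a_k=\pm1,\quad|\beta_k|\le\beta=O(N^2).$$
Put $R=2(B/\zeta_0+4NH/\Delta)=\Theta(N)$. For each $k$, place weight $e^{Rc_k}$ at both of the points
$$\mu_k^\pm=\Big(Ra_k,\ \pm\sqrt{2R(\beta-\beta_k)}\Big).$$

By symmetry, the first coordinate axis is invariant under the flow. Since $|\mu_k^\pm|^2/2=R^2/2+R\beta-R\beta_k$, the potential on this axis is
$$F^\circ((w,0),\zeta)=\log\sum_ke^{R(a_kw+\beta_k\zeta+c_k)}$$
up to a function of $\zeta$. So (5) holds on the axis for the curve $(g,0)$, with $\rho=R$ and $\chi=\log(2N+1)$.

Lemma 2 gives a rollout within $O(\log N/N)$ of $(g,0)$. For large $N$, it is bounded and makes $N$ swings in the second half of $I$. Finally,
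$$\Lambda\le\frac\Delta2\max_k|\mu_k^\pm|^2\le\frac\Delta2\big(R^2+4R\beta\big)=O(N^3).$$
This completes the proof of Theorem 3.
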